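# The complexity of layered law-making power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic turn-based games on finite graphs in which $k$ ranked players commit to pure strategies one after another, and ties are resolved in favour of the higher ranks. For two players, this gives the political equilibria of Gupta and Schewe. We determine the complexity of optimising the payoff of the highest player in terminal games, where payoffs depend only on which sink, if any, is reached. The threshold problem is solvable in polynomial time for up to three players, and it is $(k-3)$-EXPTIME-complete for every fixed $k\ge4$. On finite trees, it is $\Sigma^p_{k-3}$-complete for these $k$. For general mean-payoff games, we show that for every $n$ there is a fixed number of players for which the problem is $\Sigma^1_n$-hard. When the number of players is part of the input, the mean-payoff problem is many-one equivalent to truth in second-order arithmetic.

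## 1 Introduction

Gupta and Schewe [6] asked how a player should use the power to lay down the rules of a game. Their answer is the *political equilibrium*: one player, the *dictator*, commits to a strategy that need not be a best response, and only the remaining players have to be content with theirs. Their motivating examples include laws, bylaws, and conditions of service. Such rules come in layers, and each layer is written by someone who has read the layers above it and has interests of his own.

*Which law is best for its maker when those who are bound by it go on to make laws of their own?*

A small example shows what a second layer changes. A worker can take a job or stay at home. If he takes the job, the employer pays a low or a fair wage. If he stays at home, the dictator grants or refuses support. Table 1 lists the payoffs.

| | worker | employer | dictator |
|---|---|---|---|
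| no support | 0 | 0 | 0 |
| low wage | 1 | 3 | 0 |
| support | 2 | 1 | −1 |
| fair wage | 3 | 2 | 1 |

**Table 1.** A game in which the dictator gains from a second law-maker.

No political equilibrium leads to the fair wage, because the employer would deviate. Now let the employer commit to a wage after the dictator has made her law and before the worker decides. If the dictator promises support, the worker turns down a low wage, so the employer commits to a fair one. The dictator obtains her best payoff through a promise that she never has to honour. Its only effect is to rule out a commitment of the next law-maker.

**Application in games on graphs.** We consider $k$ players who commit to pure strategies in the order of their rank. As in [6], the games are deterministic and turn-based, information is perfect, and strategies may use unbounded memory. We study mean-payoff games and their subclass of *terminal games*, in which payoffs depend only on which sink, if any, a play reaches.

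With a single law-maker, the threshold problem is NP-complete, and for a fixed number of players it reduces in polynomial time to two-player zero-sum games [6]. For terminal games with a fixed number of players, it is therefore in P.

**Results.** For terminal games, we determine the complexity for every fixed number of players. Three players can still be handled in polynomial time. From there on, each further player costs exactly one exponential: the threshold problem is $(k-3)$-EXPTIME-complete for $k\ge4$. If the arena is a finite tree, each further player adds one level of the polynomial hierarchy.

Both bounds come from an analysis of the three lowest ranks. Their joint behaviour can be recognised by a tree automaton of polynomial size. Yet their preferences can be arranged so that they check whether choices made in different branches of the game agree. No single play contains two of these choices, so the higher players cannot react to each other during the play. Their commitments therefore behave like alternating quantifiers.

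In mean-payoff games, a commitment can encode a real number. We use this to show that, for every $n$, the problem is $\Sigma^1_n$-hard for some fixed number of players. With an unrestricted number of players, it is equivalent to second-order arithmetic.

**Related Work.** Commitment by a single leader has been studied for extensive-form games by Letchford and Conitzer [11], and for mean-payoff games in [6] and, with an adversarial follower, by Filiot, Gentilini, and Raskin [4]. Ummels and Wojtczak [20] showed that the existence of Nash equilibria with given payoff bounds in mean-payoff games is NP-complete for pure strategies and undecidable for randomised ones.

Sequential commitment is a classical model. Jeroslow [9] showed that multi-level linear programs climb the polynomial hierarchy. Conitzer and Sandholm [3] showed that, in normal-form games, it is easy for pure strategies and NP-hard for three players with mixed strategies. Closest to our setting, Hall-Andersen and Schwartzbach [7] study finite trees in which a contract may also refer to later contracts. For perfect information, they give a polynomial algorithm for two contracts and prove PSPACE-hardness for an unbounded number. Our strategies refer only to the moves of the play, so the models differ.

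Decidability for terminal games, with a non-elementary bound, also follows from Strategy Logic [2, 13]. Non-elementary lower bounds are known for that logic and for quantified temporal logics [10, 18]. There, a formula supplies the quantifiers and the temporal constraints. Here, each player only has a preference over the sinks and non-termination. We use the yardstick technique of Stockmeyer [19], in a form close to that of Sistla, Vardi, and Wolper [18].

Velner [21] proved that zero-sum games with Boolean combinations of mean-payoff conditions are undecidable. Section 3.5 borrows his idea of a repeated simulation that the opponent may interrupt to expose an error. We give the simulated machine real inputs, which the higher players choose. Second-order arithmetic has recently also been shown to capture the satisfiability problem of Strategy Logic [16].

## 2 Preliminaries

A *multi-player mean-payoff game* (MMPG) has players $1,\dots,k$, where $k\ge2$, and a finite directed graph with an initial vertex. Every vertex has an owner and at least one successor, and every edge has a rational reward for each player. A *play* is an infinite path from the initial vertex. The payoff $r_i$ of player $i$ is the limit inferior of his average rewards. The *outcome* of a play is its payoff vector.

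A *strategy* selects a successor for every finite history that ends in a vertex of the player. A profile $\sigma$ of strategies determines a play, and thus payoffs $r_i(\sigma)$.

A *sink* is a vertex whose only successor is itself. An MMPG is a *terminal game* if all edges other than the loops of sinks carry one common reward vector. We write $\infty$ for the outcome of the plays that reach no sink, and we use the name of a sink for its outcome.

Player $k$, the dictator, commits first, and player 1 last. Let $\mathrm{Eq}_0$ be the set of all profiles, and let

$$\mathrm{Eq}_i=\{\sigma\in \mathrm{Eq}_{i-1}\mid r_i(\sigma)\ge r_i(\sigma')\text{ for all }\sigma'\in \mathrm{Eq}_{i-1}\text{ with }\sigma'_j=\sigma_j\text{ for all }j>i\}.$$

The profiles in $\mathrm{Eq}_{k-1}$ are the *hierarchical equilibria*, and those in $\mathrm{Eq}_k$ are *optimal*. For $k=2$, these are the political and the optimal political equilibria of [6]. The *threshold problem* asks whether some hierarchical equilibrium gives the dictator at least a given rational payoff.

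We unfold the arena into a tree, whose leaves are the occurrences of sinks. An *$i$-pruning* of a tree keeps one child of every node of player $i$. Once the players above $i$ have committed, we are left with an *$i$-tree*, in which only nodes of the players $1,\dots,i$ have several children.

For a 0-tree $T$, let $\mathrm{Best}_0(T)$ contain the outcome of its only branch. For an $i$-tree $T$ with $i\ge1$, the set of *inducible* outcomes is

$$\mathrm{Ind}_i(T)=\bigcup\{\mathrm{Best}_{i-1}(T')\mid T'\text{ is an }i\text{-pruning of }T\},$$

and $\mathrm{Best}_i(T)$ consists of those inducible outcomes that maximise $r_i$. By induction, $\mathrm{Best}_i(T)$ is the set of outcomes of the profiles in $\mathrm{Eq}_i$ that extend the commitments that led to $T$. In terminal games, there are finitely many outcomes, so these sets are never empty.

**Lemma 1.** *Suppose that $r_k$ takes only the values 0 and 1, and that every player $j>i$ is either existential ($r_j=r_k$) or universal ($r_j=1-r_k$). Suppose that, after all commitments $\sigma_k,\dots,\sigma_{i+1}$, the set $\mathrm{Best}_i$ is non-empty and $r_k$ is constant on it. Then an optimal equilibrium exists. It pays the dictator 1 if, and only if,*

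$$Q_k\sigma_k\dots Q_{i+1}\sigma_{i+1}:\ \text{this constant is }1,$$

*where $Q_j$ is $\exists$ for existential and $\forall$ for universal players.*

*Proof.* We use induction on $j>i$. As $r_j$ takes at most two values, $\mathrm{Best}_j(T)$ is non-empty and $r_k$ is constant on it. This constant is the maximum of the constants of the $j$-prunings if $j$ is existential, and their minimum otherwise. □

Finally, let $\exp_0(n)=n$ and $\exp_{m+1}(n)=2^{\exp_m(n)}$. The class $m$-EXPTIME consists of the problems solvable in time $\exp_m(\mathrm{poly}(n))$.

## 3 Optimal hierarchical equilibria

In this section, we show that the threshold problem

1. is in P for terminal games with $k\le3$ players, and $(k-3)$-EXPTIME-complete for terminal games with a fixed number $k\ge4$ of players (Theorem 1),
2. is $\Sigma^p_{k-3}$-complete on finite trees for every fixed $k\ge4$ (Theorem 2), and
3. is equivalent to second-order arithmetic for MMPGs with an unrestricted number of players (Theorem 3).

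Sections 3.1 to 3.4 concern terminal games.

### 3.1 Reward and punish on trees

For a node $v$ of a 2-tree, let $\theta(v)$ be the *value* of the zero-sum game from $v$ in which player 1 maximises and player 2 minimises $r_1$. There are finitely many payoffs, and every condition $r_1\ge c$ is open or closed. Hence the value exists and both players have optimal strategies [5]. At a node of player 1, it is the maximum of the values of the children. At a node of player 2, it is their minimum.

The next lemma is the reward and punish characterisation of [6, Lemma 2]. We need it for trees that are not unfoldings of finite graphs.

**Lemma 2.** *For a 2-tree $T$, we have $o\in\mathrm{Ind}_2(T)$ if, and only if, some branch with outcome $o$ satisfies $\theta(v)\le r_1(o)$ at all of its nodes $v$.*

*Proof.* Let $o\in\mathrm{Best}_1(T')$ for a 2-pruning $T'$. No branch of $T'$ pays player 1 more than $r_1(o)$, so $\theta(v)\le r_1(o)$ holds at all nodes of $T'$. One branch of $T'$ has outcome $o$.

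Conversely, let player 2 follow the given branch. If player 1 leaves it by moving from $v$ to $w$, then $\theta(w)\le\theta(v)\le r_1(o)$, and player 2 switches to an optimal zero-sum strategy. Following the branch is then a best response of player 1. □

### 3.2 Three players make a court

A *script* is a finite or infinite sequence of instructions that act on flags $1,\dots,n$. All flags are initially down. The instruction $\mathsf{raise}(j)$ raises flag $j$, the instruction $\mathsf{keep}(J)$ lowers all flags outside $J$, and $\mathsf{probe}(j)$ changes nothing. A script is *guilty* if it executes some $\mathsf{probe}(j)$ while flag $j$ is up.

We turn a script into a 3-tree with the outcomes of Table 2, which generalise those of Table 1. The outcomes $W_j$ are called *convictions*.

| | $\bot$ | $C_j$ | $A_j$ | $W_j$ | $\infty$ |
|---|---|---|---|---|---|
| $r_1$ | 0 | $3j-2$ | $3j-1$ | $3j$ | $3n+1$ |
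| $r_2$ | 0 | $2n+j$ | $2j-1$ | $2j$ | $3n+1$ |
| $r_3$ | 0 | 0 | 0 | 1 | fixed later |

**Table 2.** The payoffs of the three lowest players, for $j=1,\dots,n$.

The tree has a *spine* with one node for each instruction, followed by the leaf $\bot$ if the script is finite. The owner of a spine node can move on along the spine or turn off.

- The node for $\mathsf{raise}(j)$ belongs to player 1. If he turns off, player 3 either moves to $\bot$ or lets player 2 choose between $C_j$ and $W_j$.
- The node for $\mathsf{keep}(J)$ belongs to player 2. If he turns off, player 3 chooses $\bot$ or some $A_j$ with $j\in J$.
- The node for $\mathsf{probe}(j)$ belongs to player 3. Turning off leads to $A_j$.

**Lemma 3.** *For the tree $T$ of a script, $\mathrm{Ind}_3(T)$ contains a conviction if, and only if, the script is guilty. It contains $\infty$ if, and only if, the script is infinite.*

*Proof.* Players 1 and 2 both rank $\infty$ highest. A 3-pruning with an infinite spine therefore has $\mathrm{Best}_2=\{\infty\}$, which gives the second claim.

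For the 'if' direction of the first claim, let $u$ be a $\mathsf{raise}(j)$ node and $w$ a later $\mathsf{probe}(j)$ node such that all $\mathsf{keep}$ instructions between them retain $j$. Player 3 prunes the tree as follows. He offers the choice between $C_j$ and $W_j$ at $u$, selects $A_j$ at the $\mathsf{keep}$ nodes between $u$ and $w$, and selects $\bot$ in all other side branches. He stays on the spine until $w$, where he turns off.

All spine nodes now have a value of at most $3j-1$, and $\theta(u)=3j-1$. By Lemma 2, player 2 can induce $W_j$ but not $C_j$. He prefers $W_j$ to the remaining outcomes $\bot$ and $A_j$, so $\mathrm{Best}_2=\{W_j\}$.

For the 'only if' direction, let $W_j\in\mathrm{Best}_2(T')$ for a 3-pruning $T'$. The spine of $T'$ is finite. We count its final leaf, which is $\bot$ or some $A_l$, as part of it. Let $M$ be the largest value on the spine, and let $u$ be a $\mathsf{raise}(j)$ node whose side branch contains $W_j$.

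Player 2 prefers $C_j$ to $W_j$, so he cannot induce $C_j$. The nodes after $u$ on the way to $C_j$ have value $3j-2$. By Lemma 2, some spine node $v$ at or before $u$ therefore has $\theta(v)\ge3j-1$.

Every leaf $A_l$ or $C_l$ of $T'$ that pays player 1 at least $M$ is inducible, again by Lemma 2. Such a leaf has $l\le j$, since player 2 would otherwise prefer it to $W_j$. Now $M$ is the value of a side branch or of the final leaf, so it is the payoff of such a leaf. Hence $M\le3j-1$. It follows that $\theta(v)=M=3j-1$, and that $T'$ has no leaf $A_l$ with $l>j$.

We follow the spine from $v$ and show that the value stays $3j-1$.

- At a $\mathsf{raise}$ node of this value, the side branch has value 0 or $3l-2$. The maximum $3j-1$ thus comes from the next spine node.
- At a $\mathsf{keep}(J)$ node of this value, both children have a value of at least $3j-1$. The next spine node therefore has value $M$, and the side branch ends in $A_j$. In particular, $j\in J$.
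- A $\mathsf{probe}$ node has only one child in $T'$.

The spine therefore ends in $A_j$. So $u$ is followed by a $\mathsf{probe}(j)$, and flag $j$ is not lowered in between. □

**Boolean variables.** We give each Boolean variable $p$ two flags, one for $p=0$ and one for $p=1$. We use three macros.

- *Setting $p$ to $b$* consists of a $\mathsf{keep}$ that lowers just the two flags of $p$, followed by raising the flag for $p=b$.
- *Player $i$ writes $p$*, for $i\ge4$, is the same, except that the side branch of the $\mathsf{raise}$ node starts with a vertex at which player $i$ chooses $b$.
- *Checking a clause* is a $\mathsf{probe}$ node at which turning off leads to a vertex of player 4. He selects a literal of the clause and moves to $A_j$, where flag $j$ says that this literal is false.

We always give a variable a value before it is checked. Once the players above 3 have committed, a sequence of macros becomes the tree of a script, up to nodes with one child. This script is guilty if, and only if, player 4 has selected a false literal somewhere.

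Each of these choices lies in its own side branch, so it does not occur in the history of any other. A player thus fixes all of his values at once. He knows those of the higher players, and he cannot make them depend on those of the lower players.

Among the players $i\ge4$, the odd ones receive 1 for a conviction and 0 at all other sinks. The even ones receive 0 for a conviction and 1 at all other sinks.

### 3.3 Hardness for terminal games

We consider finite words whose letters are valuations of Boolean variables, called *tracks*. A language is *basic* if it is given by a deterministic automaton whose states are bit vectors and whose transition function and accepting set are described by Boolean circuits.

Let $\mathcal L_0$ be the class of basic languages. Let $\mathcal L_{m+1}$ consist of the languages $\exists X.\neg L$, where $L\in\mathcal L_m$ and $X$ is a set of tracks. A language is described by its quantifiers and its circuits.

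The basic languages are closed under Boolean operations. By induction, renaming tracks and moving quantifiers to the front, we obtain the following closure properties, each with a linear growth of the description:

- $\mathcal L_m$ is closed under $\wedge$ and $\vee$ and, for $m\ge1$, under $\exists$;
- $\mathcal L_{m+1}$ contains the languages in $\mathcal L_m$ and their complements.

A position is represented by a track with a single 1. Let $N_0=n$, $N_1=2^n$, and $N_{m+1}=N_m2^{N_m}$ for $m\ge1$. The following construction is the yardstick of [18, 19].

**Lemma 4.** *For fixed $m\ge1$, the property $\mathrm{dist}_m(x,y)$, which says that $y=x+N_m$, has an $\mathcal L_m$ description computable in time polynomial in $n$.*

*Proof.* For $m=1$, a binary counter suffices. For the induction step, we quantify existentially over a marker track $Y$ and a digit track $Z$, and require the following.

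(a) We have $x<y$, and both positions are marked. The markers cut $[x,y)$ into blocks. The track $Z$ is constantly 0 on the first block, and the last block is the only one on which it is constantly 1.

(b) There is a $v\le y$ with $\mathrm{dist}_m(x,v)$ and no marker strictly between $x$ and $v$.

(c) For all $u,v\in[x,y]$ with $\mathrm{dist}_m(u,v)$, we have $Y(u)=Y(v)$. If $v<y$, we also have $Z(v)\ne Z(u)$ exactly when $Z$ is 1 at all positions before $u$ in its block.

Condition (a) is basic, (b) is in $\mathcal L_m$, and (c) is the complement of a language in $\mathcal L_m$. Together, they say that all blocks have length $N_m$ and count in binary from 0 to $2^{N_m}-1$. □

The *word game* for a language $L$ is played in rounds by a Writer and a Challenger. In each round, the Challenger either stops or announces the value of one designated track of the next letter. The Writer then chooses the rest of this letter. The Challenger wins if he stops and the word produced is in $L$.

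**Lemma 5.** *For fixed $m\ge0$, deciding whether the Writer wins the word game for a given $L\in\mathcal L_m$ is $(m+1)$-EXPTIME-hard.*

*Proof.* The class $(m+1)$-EXPTIME equals alternating space $\exp_m(\mathrm{poly})$ [1]. Take an alternating machine with such a space bound, which has two choices in every step and halts on all runs. Choose $n$, polynomial in the length of the input, such that $N-1$ cells suffice, where $N=N_m$.

The Writer is meant to spell $\#c_0\#c_1\cdots$, starting at position 0. The $c_i$ are successive configurations of length $N-1$, and a halting configuration is repeated. Besides its symbol, each letter carries the Challenger's bit and a bit of the Writer. The transition is selected by a bit at the position of the head: the Writer's in existential states, and the Challenger's in universal ones. For $p\ge1$, the correct symbol at position $p+N$ is then a function of the letters at $p-1$, $p$, and $p+1$.

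Let $L$ contain the words in which

- the part up to the second $\#$ departs from the pattern '$\#$, initial configuration, blanks, $\#$',
- position $N$ exists but does not carry the second $\#$,
- the symbol at some position $p+N$ with $p\ge1$ is not the correct one, or
- a rejecting state occurs.

For $m\ge1$, Lemma 4 gives $L\in\mathcal L_m$. For $m=0$, the automaton can count to $N$ and store the last $N+2$ letters, so $L$ is basic.

An infinite word has no prefix in $L$ exactly when it spells an accepting run with the recorded choices. If the machine accepts, the Writer wins by spelling the run and making the existential choices well. Otherwise, the Challenger makes the universal choices well and stops at a prefix in $L$. □

**Lemma 6.** *For fixed $k\ge4$, word games for $\mathcal L_{k-4}$ reduce in polynomial time to the threshold problem for terminal games with $k$ players.*

*Proof.* For a basic language $D$, we can write

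$$L=\exists X_{k-1}\neg\exists X_{k-2}\neg\cdots\neg\exists X_4.\,D\quad\text{if }k\ge5,\qquad L=\neg D\quad\text{if }k=4.$$

The arena is built from the macros of Section 3.2. It has variables for the tracks, for the state of the automaton for $D$, and for the gates of its circuits.

It first sets the state variables to the initial state. It then reaches a *loop vertex* of player $k-1$, whose three successors stand for the moves 0, 1, and 'stop' of the Challenger. After the move 0 or 1, the following happens.

1. The Challenger's track is set to this bit, and player $k$ writes the Writer's tracks.
2. For $4\le i\le k-1$, player $i$ writes the tracks in $X_i$.
3. Player 4 writes the gates of the transition circuit. The clauses that define the gates are checked.
4. Player 4 writes the state variables. The clauses that equate them with the output gates are checked, and the play returns to the loop vertex.

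After 'stop', player 4 writes the gates of the acceptance circuit. Their defining clauses and the truth of the output are checked, and the spine ends in $\bot$.

At $\infty$, a player $i\ge4$ receives 1 if $k-i$ is even, and 0 otherwise. All players $i\ge4$ are thus existential or universal. A commitment of the dictator provides a strategy of the Writer, and every such strategy can be provided.

For $k\ge5$, let $r_3(\infty)=2$. The commitment of player $k-1$ selects a single spine. If it is infinite, then $\mathrm{Best}_3=\{\infty\}$ by Lemma 3, and the dictator receives 1.

If the spine is finite, it determines a word $w$, and the players $k-1,\dots,4$ choose the tracks $X_{k-1},\dots,X_4$ along all of $w$, in this order. By Lemma 3, $\mathrm{Best}_3$ consists of convictions if the script is guilty, and of other sinks if it is not. Player 4 can make the script innocent exactly when the word, with all of these tracks, is in $D$. By Lemma 1, player $k-1$ can obtain 1 with this spine exactly when $w\in L$. The dictator therefore obtains 1 exactly when the Writer has a winning strategy.

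For $k=4$, let $r_3(\infty)=0$. The loop vertex now belongs to player 3, so a 3-pruning selects a script and prunes its tree. By Lemma 3, the dictator receives 1 exactly when none of the available scripts is guilty. If the Writer has a winning strategy, the dictator achieves this by following it, evaluating the circuits truthfully, and selecting true literals. Conversely, if no script is guilty, then every word at which the Challenger can stop is in $D$. □

This reduction does not depend on how ties are broken. Players 1 and 2 have strict preferences, and the other players are indifferent only between outcomes that pay the dictator the same.

### 3.4 Decision procedures

We may assume that every vertex has at most two successors, since a wider choice can be replaced by a chain of binary choices of the same player. We use parity automata on trees whose inner nodes are labelled with their owners and whose leaves are labelled with their outcomes.

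A *certificate* for a 2-tree assigns to every node $v$ one of the finitely many payoffs of player 1, written $\vartheta(v)$. It also gives every inner node a *pointer* to a child with the same $\vartheta$. We require the following.

(C1) At leaves, $\vartheta$ is the payoff of player 1. At nodes of player 1, it is the maximum over the children. At all other inner nodes, it is the minimum.

(C2) If an infinite path from $v$ follows all pointers of player 1, then $\vartheta(v)\le r_1(\infty)$. If it follows all pointers of player 2, then $\vartheta(v)\ge r_1(\infty)$.

**Lemma 7.** *Every 2-tree has a certificate, and every certificate satisfies $\vartheta=\theta$.*

*Proof.* Take a certificate. If player 1 follows his pointers from $v$, then $\vartheta$ never decreases. By (C1) and (C2), he receives at least $\vartheta(v)$. Symmetrically, player 2 can hold him to $\vartheta(v)$. Hence $\vartheta=\theta$.

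For existence, let $\vartheta=\theta$, and fix an optimal strategy $s_a$ of player 1 from every node $a$. We give each node an *anchor*, from the root downwards. The root is its own anchor. A child inherits the anchor $a$ of its parent if it has the same value and the move to it is consistent with $s_a$. Otherwise, it is its own anchor.

At a node of player 1 with anchor $a$, the pointer follows $s_a$. It preserves the value, because $s_a$ is optimal. On an infinite path from $v$ that follows these pointers, the value never decreases, and the anchor changes only when the value increases. There is thus a last anchor $a$, from which on the branch is consistent with $s_a$. Hence $r_1(\infty)\ge\theta(a)\ge\theta(v)$.

The pointers of player 2 are defined symmetrically. □

**Lemma 8.** *For every outcome $o$, one can construct in polynomial time a nondeterministic parity tree automaton, with a constant number of priorities, that accepts a 2-tree $T$ if, and only if, $o\in\mathrm{Best}_2(T)$.*

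*Proof.* Let $\mu(v)$ be the largest value on the path from the root to $v$. By Lemma 2, we have $o\in\mathrm{Best}_2(T)$ exactly when

(i) some branch with outcome $o$ satisfies $\mu\le r_1(o)$ throughout, and

(ii) every branch with an outcome $o'$ such that $r_2(o')>r_2(o)$ has a node with $\mu>r_1(o')$.

The automaton guesses a certificate, marks a branch for (i), and computes $\mu$ from $\vartheta$. A state holds $\vartheta$, $\mu$, the mark, and the information whether player 1 or player 2 has just ignored a pointer. There are polynomially many states. Condition (C1), the bound in (i), and all conditions at leaves are checked by the transitions.

What remains of (C2), (i), and (ii) is a condition on every infinite branch. It refers only to the mark, to the ignored pointers, and to the comparisons of $\vartheta$ and $\mu$ with $r_1(\infty)$. It is one of constantly many $\omega$-regular conditions on these constantly many bits, depending on whether $o=\infty$ and whether $r_2(\infty)>r_2(o)$. We run a deterministic parity automaton of constant size for it along all branches. Correctness follows from Lemma 7. □

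**Theorem 1.** *The threshold problem for terminal games is in P for $k\le3$ players, and $(k-3)$-EXPTIME-complete for every fixed number $k\ge4$ of players.*

*Proof.* Hardness follows from Lemmas 5 and 6.

For the upper bound, we start from Lemma 8 and alternate between two steps. First, a nondeterministic automaton for '$o\in\mathrm{Best}_{i-1}$' yields one for '$o\in\mathrm{Ind}_i$'. It guesses the pruning, and sends an additional state that accepts everything to each discarded child. In particular, the automata for $\mathrm{Ind}_3$ have polynomial size and constantly many priorities.

Second, '$o\in\mathrm{Best}_i$' says that $o\in\mathrm{Ind}_i$, and that $o'\notin\mathrm{Ind}_i$ for all $o'$ with $r_i(o')>r_i(o)$. Dualisation and conjunction give an alternating automaton for this with a polynomial increase in size. An alternating parity tree automaton of size $s$ can be translated, in time $2^{\mathrm{poly}(s)}$, into an equivalent nondeterministic one with $\mathrm{poly}(s)$ priorities [14, 15].

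For $k\ge4$, the automata for $\mathrm{Ind}_k$ thus have size $\exp_{k-3}(\mathrm{poly})$ and $\exp_{k-4}(\mathrm{poly})$ priorities.

Whether such an automaton accepts the unfolding of the arena is decided by a parity game on the product of the two. A parity game of size $s$ with $d$ priorities can be solved in time $s^{O(d)}$. This is polynomial for $k=3$, and $\exp_{k-3}(\mathrm{poly})$ for $k\ge4$. We run the test for every outcome that meets the threshold. For $k=2$, we use the automata of Lemma 8 directly. □

**Theorem 2.** *For every fixed $k\ge4$, the threshold problem is $\Sigma^p_{k-3}$-complete on arenas that are finite trees, apart from the loops at their leaves.*

*Proof.* Membership in $\mathrm{Ind}_3(T)$ is in P. Membership in $\mathrm{Ind}_{i+1}(T)$ is decided by guessing a pruning $T'$ and computing $\mathrm{Best}_i(T')$ with an oracle for $\mathrm{Ind}_i$. This gives the upper bound.

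For hardness, take a formula $QX_k\cdots\forall X_5\exists X_4.\,\varphi$ with alternating quantifiers and $\varphi$ in conjunctive normal form. Let each player $i\ge4$ write the variables in $X_i$, and then check all clauses. The unfolding of this arena has polynomial size. By Lemmas 1 and 3, a conviction is avoided exactly when the formula is true.

For even $k$, truth of these formulas is $\Sigma^p_{k-3}$-complete [22], and the dictator obtains 1 exactly when the formula is true. For odd $k$, truth is $\Pi^p_{k-3}$-complete, and she obtains 1 exactly when it is false. □

### 3.5 Hardness for mean-payoff games

We first rewrite sentences of second-order arithmetic as sentences about real numbers. We then design a two-player game that verifies their quantifier-free part. Finally, we let a hierarchy supply the numbers and evaluate this game.

**Sentences about real numbers.** A set $F\subseteq[0,1]^d$ is *effectively closed* if it is obtained by removing a computably enumerable family of open boxes with rational corners.

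**Lemma 9.** *From a $\Sigma^1_n$ sentence, one can compute an equivalent sentence*

$$\Phi=Q_1x_1\dots Q_dx_d.\ (x_d>0\wedge x\in F),$$

*where $d=n+2$, $Q_d=\exists$, the variables range over $[0,1]$, and $F$ is effectively closed.*

*Proof.* By Kleene's normal form [17], the sentence is equivalent to one with $n+1$ quantifiers over subsets of $\mathbb N$, followed by two number quantifiers $\exists a\forall b$ and a computable predicate.

We identify the subsets of $\mathbb N$ with the points of the Cantor set, and relativise the set quantifiers to it. The Cantor set, its complement, and the set defined by the $\exists a\forall b$ part are unions of uniformly effectively closed sets. Such unions are closed under finite unions and intersections. After moving the quantifiers to the front, the remaining condition is thus a union $\bigcup_aF_a$ of uniformly effectively closed subsets of $[0,1]^{n+1}$. We put

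$$F=\big([0,1]^{n+1}\times\{0\}\big)\cup\bigcup_a\big(F_a\times\{2^{-a}\}\big).\qquad\square$$

We test membership in $F$ with a machine that has real registers. The registers $u,y_1,\dots,y_d$ are read-only. The others are work registers, which the machine first sets to 0. There are three kinds of instructions:

- an assignment $a:=\lambda$, where $\lambda$ is an integer linear form in the registers other than $a$;
- a branch on an integer linear form $\lambda$, whose first successor may be taken if $\lambda\ge0$ and whose second may be taken if $\lambda\le0$; and
- halt.

The machine simulates a counter machine that enumerates the removed boxes. The number of counters needed depends only on $d$ [12]. Counters are stored as multiples of $u$, and a counter $a$ is tested for zero by branching on $2a-u$. For each end point $p/q$ of the $i$th side of a box, the machine computes $qy_i-pu$ by repeated addition and branches on the result. It halts if all $2d$ branches place the input inside the box. Otherwise, it moves on to the next box.

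When started with $u=1$ and $y=x$, this machine has an infinite run if $x\in F$, and all of its runs halt if $x\notin F$. Its registers and its linear forms can be chosen to depend only on $d$.

**The audit game.** The game $\mathcal A$ is played in steps by a Prover and an Auditor. It keeps integer counters, which start at 0: the time $t$, *streams* $S_1,\dots,S_d$, and the registers of the machine. In every step, $t$ grows by 1 and each $S_i$ grows by 0 or 1. The Prover decides the increment of $S_i$ if $Q_i=\forall$, and the Auditor decides it if $Q_i=\exists$.

The play consists of *sessions* and *audits*. In a session, the Prover executes the *initial assignments*

$$u:=t,\quad y_1:=S_1,\quad\dots,\quad y_d:=S_d,$$

and then the program of the machine. Every step of a session makes one or two *claims* of the form $\ell\ge0$, where $\ell$ is a linear form in the counters.

- For $a:=\lambda$, the Prover chooses a direction and makes any number of steps in it. An upward step adds 1 to $a$ and claims $\lambda-a\ge0$. A downward step subtracts 1 and claims $a-\lambda\ge0$. She finishes with a step that makes both claims.
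- For a branch on $\lambda$, she chooses a successor in one step, and claims $\lambda\ge0$ or $-\lambda\ge0$ accordingly.
- At halt, she stays, and every step claims $-u\ge0$.

After any step of a session, the Auditor may end it by auditing one of the claims just made. The audit lasts as many steps as he likes, possibly none. Then a new session starts.

During the initial assignments and during audits of their claims, $u$ and the $y_i$ additionally receive the increments of $t$ and the $S_i$. There are no other changes to the registers. Consequently, a form is constant during its own audit, and during an assignment, $\lambda-a$ changes only through the Prover's upward and downward steps.

Let $\Lambda$ be the finite set of forms that can be claimed, and let $c$ bound their change in one step. For $\ell\in\Lambda$, the *budget* $K_\ell$ starts at 0, falls by 1 in every step of an audit of $\ell$, and rises by 1 in every other step. The *balance* is

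$$B_\ell=\ell+cK_\ell.$$

It can fall only during an audit of $\ell$, and it equals $\ell$ when the budget is 0.

No move is restricted by the value of a counter, and all increments are bounded. So $\mathcal A$ is played on a finite graph, and each counter $Z$ is a sum of edge weights. We spend the same number of edges on every step and scale the weights by this number. The mean payoff for $Z$ is then $\mathrm{MP}(Z)=\liminf_t Z(t)/t$.

The winning condition depends on intervals $[\alpha_i,\beta_i]\subseteq[0,1]$. Stream $i$ is *faithful* if $\mathrm{MP}(S_i)\ge\alpha_i$ and $\mathrm{MP}(-S_i)\ge-\beta_i$.

- The Auditor's duties are to keep his streams faithful, and to ensure $\mathrm{MP}(K_\ell)\ge0$ for all $\ell\in\Lambda$.
- The Prover's duties are to keep her streams faithful, to ensure $\mathrm{MP}(B_\ell)\ge0$ for all $\ell\in\Lambda$, and to have $\mathrm{MP}(-S_d)<0$.

The Prover wins if the Auditor neglects one of his duties or she fulfils all of hers.

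**Lemma 10.** *Let $x_i\in[\alpha_i,\beta_i]$ for all $i$.*

*(a) If $\alpha_i=\beta_i$ whenever $Q_i=\exists$, and if $x_d>0$ and $x\in F$, then the Prover has a winning strategy.*

*(b) If $\alpha_i=\beta_i$ whenever $Q_i=\forall$, and if $x_d=0$ or $x\notin F$, then the Auditor has a winning strategy.*

*Proof.* (a) The Prover keeps $S_i(t)=\lfloor x_it\rfloor$ on her streams, and fixes an infinite run $\rho$ of the machine on $x$. In each session, she executes the initial assignments exactly. If they are completed at time $\tau$, then $u=\tau$ and $y_i=S_i(\tau)$. From then on, she takes the branches of $\rho$. When $\rho$ assigns a value $z$ to a register, she moves this register to $\lfloor\tau z\rfloor$. She never reaches halt.

Assume that the Auditor fulfils his duties. Then $S_i(t)/t$ converges to $x_i$ for all $i$. In particular, $\mathrm{MP}(-S_d)<0$, and

$$e(t)=1+\max_{s\le t}\max_i|S_i(s)-x_is|=o(t).$$

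Between instructions of the machine, every register that has been assigned in the current session is within $e(t)$ of $\tau$ times its value in $\rho$. During an assignment, the register moves monotonically to its target. So every claim made by time $t$ satisfies $\ell\ge-c'e(t)$, for a constant $c'$ that depends only on $\Lambda$.

Fix $\ell$ and $t$. Let $s\le t$ be the last step spent in an audit of $\ell$, or $s=0$ if there is none. Then

$$B_\ell(t)\ \ge\ B_\ell(s)\ \ge\ -c'e(t)+c\min_{s'\le t}K_\ell(s').$$

As $\mathrm{MP}(K_\ell)\ge0$, the right-hand side is $-o(t)$. Hence $\mathrm{MP}(B_\ell)\ge0$.

(b) The Auditor keeps $S_i(t)=\lfloor x_it\rfloor$ on his streams, which include $S_d$. If $x_d=0$, he wins by never auditing.

Let $x\notin F$. By König's lemma, the machine has finitely many runs on $x$. Let $H$ bound their length, including the halt. Let $\gamma\in(0,1]$ be a lower bound on the absolute values of the non-zero numbers on which they branch. Put $\Gamma=(c+4)^{d+1+H}$.

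We show that the following holds for a sufficiently small $\delta\in(0,\frac12)$.

> (∗) Suppose that a session starts at time $N\ge1$ and is not interrupted, and that $|S_i(s)-x_is|\le\delta s$ for all $i$ and all $s\ge N$. Then a claim with $\ell<-\delta N$ is made by time $\Gamma N$.

Assume that no such claim is made by then. An assignment that starts at time $s\ge N$ has $|\lambda-a|\le cs$. It therefore ends by time $s+cs+N+2\le(c+4)s$. So time $\Gamma N$ suffices for the initial assignments and $H$ further instructions.

When the initial assignments are completed, at a time $\tau\ge N$, we have

$$|u-\tau|\le\delta\tau\qquad\text{and}\qquad|y_i-x_i\tau|\le2\delta\tau.$$

As long as the Prover takes the branches of some run $\rho$ on $x$, we compare each assigned register with $\tau$ times its value in $\rho$. An assignment multiplies the largest error by at most a constant and adds at most $\delta\tau$. Hence every form on which she branches has an error of at most $\Gamma'\delta\tau$, where $\Gamma'$ depends only on $\Lambda$ and $H$.

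Choose $\delta$ such that $(\Gamma'+1)\delta<\gamma$. A branch that the machine may not take would come with a claim whose form is at most $-\gamma\tau+\Gamma'\delta\tau<-\delta N$. So the Prover follows a run of the machine and reaches halt. There she claims $-u\ge0$, although $-u\le-(1-\delta)\tau<-\delta N$. This contradiction proves (∗).

In a session that starts at time $N$, the Auditor audits the first claim with $\ell<-\delta N$, and continues the audit until $K_\ell=0$. If no such claim has been made by time $\Gamma N$, he ends the session with an audit of no steps. His budgets never become negative, so he fulfils his duties, and there are infinitely many sessions.

Assume that the Prover's streams are faithful. Then $S_i(t)/t$ converges to $x_i$ for all $i$, so (∗) applies to all but finitely many sessions. The audit after such a session starts by time $\Gamma N$, with a budget of at most $\Gamma N$. It thus ends by time $2\Gamma N$, with $B_\ell=\ell<-\delta N$. This happens infinitely often for some $\ell$, and hence $\mathrm{MP}(B_\ell)\le-\delta/(2\Gamma)<0$. □

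**Evaluating the audit game by a hierarchy.** For each variable $x_i$, we add a *quantifier player* and a component $G_i$ in which he alone produces an infinite sequence of bits. Let $\alpha_i$ and $\beta_i$ be the lower and upper density of the ones. He can achieve $\alpha_i=\beta_i=x_i$ for every $x_i\in[0,1]$.

We list *tests* $1,\dots,h$, each of the form $\mathrm{MP}(Z)\ge z$. First come the Auditor's duties, then the Prover's duties other than $\mathrm{MP}(-S_d)<0$, and last the test $\mathrm{MP}(-S_d)\ge0$. The two faithfulness tests of a stream are consecutive.

Every test has an *exit*. The two faithfulness tests of stream $i$ share the exit $G_i$, and every other test has a sink of its own. We call the exits of the Auditor's duties and of the last test *true*. The other exits and $\mathcal A$ are *false*. The *verdict* is the exit of the first test that fails, or $\mathcal A$ if none fails. The verdict is true exactly when the Prover wins.

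The arena starts with a path that leads to $\mathcal A$. It passes the exits in the order of decreasing test numbers. For each exit, it has a vertex at which player 1 can enter the exit or move on. This is followed by one vertex for each test with this exit, at which the *judge* of the test can move on or *block*, by moving to a sink $\bot$. The ranks and payoffs are as follows.

- Player 1 receives 0 at $\bot$, and $1,2,\dots$ in the exits and in $\mathcal A$, in their order along the path.
- The judge of test $j$, say $\mathrm{MP}(Z)\ge z$, has rank $2j$. He receives $\mathrm{MP}(Z)$ in $\mathcal A$, $z$ in his own exit, and 2 elsewhere. This is possible because $z$ is 0, the mean payoff $\alpha_i$ of the bits in $G_i$, or the mean payoff $-\beta_i$ of their negatives.
- For $1\le j\le h$, player $2j+1$ owns no vertex. He receives 1 in $\mathcal A$ and 0 elsewhere.
- Above these come, in increasing rank, the Auditor, the Prover, the quantifier players for $x_d,\dots,x_1$, and a dictator who owns no vertex. The dictator receives 1 in the true exits and 0 elsewhere. The Prover and the players with $Q_i=\exists$ are existential. The Auditor and the players with $Q_i=\forall$ are universal.

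The number of players depends only on $d$.

**Lemma 11.** *This game has an optimal hierarchical equilibrium. It pays the dictator 1 if $\Phi$ is true, and 0 otherwise.*

*Proof.* Fix the commitments of the players above rank $2h+1$. Each exit, and also $\mathcal A$, is entered by a single history, so it now contains a single play. This fixes the intervals and the results of all tests.

Player 1 enters the last component that he can reach. This is the exit of the highest judge who blocks, or $\mathcal A$ if nobody blocks.

We show by induction on $j$ that, if no judge of a test above $j$ blocks, then $\mathrm{Best}_{2j+1}$ contains only the outcome of the verdict for the tests $1,\dots,j$. This holds for $j=0$. In the induction step, the judge of test $j$ chooses between his own exit and the verdict for the tests $1,\dots,j-1$.

If this verdict is an exit, then it is either his own or one that he strictly prefers. If it is $\mathcal A$, then he strictly prefers his own exit exactly when test $j$ fails. In the case of a tie, player $2j+1$ selects $\mathcal A$. This completes the induction.

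By Lemma 1, an optimal equilibrium exists, and it pays the dictator 1 exactly when

$$Q_1[\alpha_1,\beta_1]\dots Q_d[\alpha_d,\beta_d]:\ \text{the Prover has a winning strategy in }\mathcal A,$$

where the quantifiers range over the intervals produced by bit sequences.

If $\Phi$ is true, the existential players read $x_i=\alpha_i$ from each universal choice and answer with one-point intervals at witnesses for $\Phi$. The Prover then wins by Lemma 10(a). If $\Phi$ is false, the universal players do the same for $\neg\Phi$, and the Auditor wins by Lemma 10(b). □

**Theorem 3.** *For every $n$, there is a $k$ such that the threshold problem for MMPGs with $k$ players is $\Sigma^1_n$-hard. For every $k$, this problem is in $\Sigma^1_k$. If the number of players is part of the input, it is many-one equivalent to truth in second-order arithmetic.*

*Proof.* Hardness follows from Lemmas 9 and 11, and the reduction is uniform in $n$.

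For the upper bound, profiles can be coded as subsets of $\mathbb N$, and comparisons of their payoffs are arithmetical. By induction on its definition, $\mathrm{Eq}_i$ is $\Pi^1_i$, uniformly in the game and in $i$. The threshold problem adds one existential quantifier to $\mathrm{Eq}_{k-1}$. □

### 3.6 Approximability and independence

In all of our reductions, the optimal payoff of the dictator exists and is either 0 or 1.

**Corollary 1.** *The lower bounds of Theorems 1 to 3 also hold for approximating the optimal payoff of the dictator with an additive error below $\frac12$.* □

The statement that every subset of $\mathbb N$ is constructible can be expressed in second-order arithmetic. It holds in Gödel's constructible universe and fails after a Cohen real has been added [8]. We can apply Lemmas 9 and 11 to it.

**Corollary 2.** *There is a finite MMPG for which ZFC proves that the optimal payoff of the dictator is 1 if every subset of $\mathbb N$ is constructible, and 0 otherwise.* □

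## 4 Discussion

Gupta and Schewe showed that a single law-maker who faces a fixed number of players needs no more than the solutions of zero-sum games. In terminal games, tractability survives one further layer of law-making, because the zero-sum values can still be guessed and checked along the branches of a tree. Each layer beyond that costs one exponential. With mean payoffs, the layers can express every sentence of second-order arithmetic, without chance moves, randomisation, or hidden information.

For mean-payoff games, we have not determined the exact complexity for a given number of players, nor the least number for which the problem is undecidable. In particular, the case of three players remains open. Our results also leave open what happens when the players may commit to randomised strategies.

## References

1. A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
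2. K. Chatterjee, T. Henzinger, and N. Piterman. Strategy logic. *Inf. Comput.* 208, 2010.
3. V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
4. E. Filiot, R. Gentilini, and J.-F. Raskin. The adversarial Stackelberg value in quantitative games. *ICALP*, 2020.
5. D. Gale and F. Stewart. Infinite games with perfect information. *Contributions to the Theory of Games II*, 1953.
6. A. Gupta and S. Schewe. The benefit of law-making power. arXiv, July 2013.
7. M. Hall-Andersen and N. Schwartzbach. Game theory on the blockchain: a model for games with smart contracts. arXiv:2107.04393, 2021.
8. T. Jech. *Set Theory*, third edition. Springer, 2003.
9. R. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.* 32, 1985.
10. F. Laroussinie and N. Markey. Quantified CTL: expressiveness and complexity. *LMCS* 10(4), 2014.
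11. J. Letchford and V. Conitzer. Computing optimal strategies to commit to in extensive-form games. *EC*, 2010.
12. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. F. Mogavero, A. Murano, G. Perelli, and M. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Trans. Comput. Log.* 15(4), 2014.
14. D. Muller and P. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theor. Comput. Sci.* 141, 1995.
15. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS* 3(3), 2007.
16. T. Pshenitsyn. Exact complexity of the satisfiability problem for Strategy Logic. arXiv:2609.16173, 2026.
17. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
18. A. Sistla, M. Vardi, and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theor. Comput. Sci.* 49, 1987.
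19. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
20. M. Ummels and D. Wojtczak. The complexity of Nash equilibria in limit-average games. *CONCUR*, 2011.
21. Y. Velner. Robust multidimensional mean-payoff games are undecidable. *FoSSaCS*, 2015.
22. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.
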